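# PARAMETRIC COMPLEXITY OF CARDINALITY RESTRICTED IDEAL PROBLEMS ON ROOTED TREES AND SERIES-PARALLEL ORDERS

Claude

*Autonomous unpublished manuscript*

A maximum weight ideal of prescribed cardinality in a rooted tree or series-parallel order can be found in polynomial time. We ask how often the optimum can change when the weights depend linearly on a parameter. We construct binary trees with at most $n$ nodes on which the optimal value has $n^{\Omega(\sqrt{\log n/\log\log n})}$ linear pieces. We also prove that no series-parallel order with $n$ elements gives more than $n^{O(\sqrt{\log n})}$ pieces, which improves the bound $n^{O(\log n)}$ inherited from parametric shortest paths. The worst case for both classes is therefore $2^{(\log n)^{3/2+o(1)}}$. The same bounds hold for the number of evaluations that a deterministic algorithm needs to maximize, over these ideals, a quasiconvex function of gain and cost given by an oracle.

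---

An investor has to select exactly $k$ projects from a set $P$ in which some projects presuppose others. Project $i$ returns $r(i)$ and ties up the capital $s(i)$. The rate $q$ at which capital will be charged is not yet known, so the investor asks for a table that names a best selection for every $q$. How long can this table be?

Formally, $P$ is an ordered set with $n$ elements. An *ideal* is a subset that contains all predecessors of each of its members. With $w_q=r-qs$, we study

$$F(q)=\max\{w_q(I): I \text{ ideal of } P,\ |I|=k\}.$$

This function is convex and piecewise linear, and the length of the table is its number of linear *pieces*. The nonempty ideals of a rooted tree are the subtrees containing the root. Rooted trees are special *series-parallel* orders, which are built from single elements by taking disjoint unions and by placing one order entirely below another.

Faigle and Kern (1994) show that evaluating $F$ is NP-hard in general but polynomial on rooted trees, and they note that their algorithm extends to series-parallel orders. A search over $q$ then maximizes the yield $r(I)/s(I)$. It is natural to try to improve these results by computing all of $F$. One could then maximize any quasiconvex function of $r(I)$ and $s(I)$, for instance the objective $r(I)^2/s(I)$ of their test construction problem.

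Either constraint alone permits such an improvement. Without the cardinality restriction there are $O(n)$ pieces on trees (Carlson and Eppstein 2006) and on series-parallel orders (Eppstein 2018; see also Hrubeš and Yehudayoff 2023). Without precedence constraints there are $O(n^{4/3})$ pieces (Dey 1998).

When both constraints are present, the best published bound we know is $n^{O(\log n)}$. It follows by writing the dynamic program as a longest path problem and applying a theorem of Gusfield (1980). That theorem is tight for acyclic networks (Carstensen 1983, Mulmuley and Shah 2001), even planar ones (Gajjar and Radhakrishnan 2019), but those networks do not come from trees. Frijio (2026) obtains Newton polygons with superpolynomially many vertices from short sums of products. His construction uses cancellation, which is not available in an optimization problem.

Section 1 shows that $F$ can have $n^{\Omega(\sqrt{\log n/\log\log n})}$ pieces on binary trees. Sections 2 and 3 prove the upper bound $n^{O(\sqrt{\log n})}$ for all series-parallel orders. The example is thus optimal up to a factor $O(\sqrt{\log\log n})$ in the exponent. Both proofs rest on the observation that one integer equation can act like many Lagrange multipliers. Logarithms are to base 2.

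## 1. A LOWER BOUND FOR ROOTED TREES

**Theorem 1.** *Let $c\ge2$ be an integer and $N=(c^2+1)^c$. There are a binary rooted tree $T$ with at most $N^{6c}$ nodes, weights $r,s:T\to\mathbb Z_+$ with $O(c^5\log c)$ bits, and an integer $k$ such that $F$ has at least $N^{c^2-6c}$ pieces.*

*In particular, binary trees with at most $n$ nodes and weights of $O(\log^3 n)$ bits can give $n^{\Omega(\sqrt{\log n/\log\log n})}$ pieces.*

As in the examples of Carstensen and of Mulmuley and Shah, the optimal solution will spell out the digits of $q$. We first build an auxiliary tree $S$ with $2c$ side constraints.

Put $R=c^2$. Every node of $S$ other than the root has a *type* $j\in\{1,\dots,R\}$ and a *label* $y\in\{0,\dots,N-1\}$. The root has one son for each combination of type and label. A node of type $j$ has one son for each combination of a type $i\le j-c$ and a label. Thus $S$ has depth at most $c$ and at most $(RN+1)^c\le N^{c+1}$ nodes.

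For $x\in\{0,\dots,N-1\}^R$, let $S_x$ be the largest subtree containing the root in which every node of type $j$ has label $x_j$. These $N^R$ subtrees are distinct, and

$$|S_x|\le (R+1)^c=N.$$

Let $[j]\in\{1,\dots,c\}$ be the residue of $j$ modulo $c$. Sums over $h$ and $i$ below range over types. Set

$$\varepsilon=\frac1{64N^2},\qquad e_j=\varepsilon^{Rj},\qquad \gamma_j=\varepsilon^je_j,\qquad \kappa_{ji}=\varepsilon^i\sum_{i<h<j,\ [h]=[j]}e_h .$$

Since $\sum_{h>i}e_h\le 2e_{i+1}\le2\gamma_i$, all labels $y,z$ satisfy

$$0\le 2\kappa_{ji}\,yz\le\gamma_i/16. \tag{1}$$

Let $v$ have type $j$ and label $y$, and let its father have type $j'$ and label $y'$. The weight of $v$ is

$$\omega_q(v)=2e_jyq-\gamma_jy^2+\frac12\Big(\gamma_j-\sum_{i\le j-c}\gamma_i\Big)+2\kappa_{j'j}\,y'y ,$$

where the last term is zero if the father is the root. The *load* $\lambda(v)\in\mathbb Z_+^{2c}$ has entry $y$ in position $[j]$, entry $1$ in position $c+\min(j,c)$, and zeros elsewhere. The root has weight and load zero.

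**Lemma 1.** *For each $x$ there are $q\in[0,1]$ and $\mu\in\mathbb R^{2c}$ such that $S_x$ is the unique maximizer of $\omega_q(S')+\mu\cdot\lambda(S')$ among the subtrees $S'$ containing the root.*

The idea is that a node of type $j$ reads the $j$th digit of $q$ after the multiplier $\mu_{[j]}$ has removed the earlier digits. This multiplier is shared by $c$ types, and the sons of the node cancel the part meant for smaller types. The other $c$ multipliers ensure that exactly one label of each type is profitable.

**Proof.** Let $p_j=\sum_{i\le j}x_i\varepsilon^i$, so that $0\le p_j\le 2N\varepsilon$. Choose

$$q=p_R,\qquad \mu_a=-2\sum_{[h]=a}e_hp_{h-1}\quad(1\le a\le c),$$

and define $\xi_j$ by

$$2\gamma_j\xi_j=2e_jq+\mu_{[j]}+2\sum_{i\le j-c}\kappa_{ji}x_i. \tag{2}$$

The sum in (2) equals $\sum_{h<j,\,[h]=[j]}e_hp_{h-1}$. Hence

$$\gamma_j\xi_j=e_j(q-p_{j-1})-\sum_{h>j,\ [h]=[j]}e_hp_{h-1}.$$

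The first term on the right lies between $\gamma_jx_j$ and $\gamma_j(x_j+2N\varepsilon)$. The sum lies between $0$ and $4N\varepsilon\gamma_j$. So $|\xi_j-x_j|\le 1/(16N)$, and the function $g_j(y)=\gamma_j(2y\xi_j-y^2)$ satisfies

$$|g_j(x_j)|\le N^2\gamma_j,\qquad g_j(y)-g_j(x_j)\le-\tfrac78\gamma_j\quad\text{for labels } y\ne x_j. \tag{3}$$

Next put $\pi_j=0$ for $R-c<j\le R$, and define successively

$$\pi_{j-c}=\pi_j-\pi_{j-1}-g_j(x_j)\qquad(j=R,R-1,\dots,1). \tag{4}$$

Downward induction gives $|\pi_{j-c}|\le2N^2\gamma_j$. Indeed, $\pi_j$ and $\pi_{j-1}$ are zero or were defined at a step with index larger than $j$. Therefore

$$|\pi_j-\pi_{j-1}|\le4N^2\varepsilon\gamma_j=\gamma_j/16, \tag{5}$$

and (3) completes the induction. We choose $\mu_{c+a}=\pi_{a-c}$ for $1\le a\le c$.

**Claim.** With respect to the node weights $\omega_q+\mu\cdot\lambda$, the maximum weight of a nonempty subtree rooted at $v$ is

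$$\tfrac12\gamma_j+(\pi_j-\pi_{j-1})+g_j(y)-g_j(x_j)+2\kappa_{j'j}\,y'y. \tag{6}$$

By (1), (3) and (5), expression (6) is positive if $y=x_j$ and negative otherwise. We prove the claim by induction on $j$. A best subtree at $v$ uses exactly the sons whose label agrees with $x$. They contribute

$$\sum_{i\le j-c}\big(\tfrac12\gamma_i+\pi_i-\pi_{i-1}+2\kappa_{ji}\,yx_i\big).$$

The node $v$ itself contributes $\omega_q(v)+y\mu_{[j]}+\mu_{c+\min(j,c)}$. Both for $j\le c$ and for $j>c$ we have

$$\mu_{c+\min(j,c)}+\sum_{i\le j-c}(\pi_i-\pi_{i-1})=\pi_{j-c}.$$

By (2), the total is therefore $\frac12\gamma_j+g_j(y)+\pi_{j-c}+2\kappa_{j'j}y'y$. By (4), this equals (6), which proves the claim.

It follows that an optimal subtree contains a son of one of its nodes if and only if the label of that son agrees with $x$. So it equals $S_x$. ∎

**Proof of Theorem 1.** Replace each node $v$ of $S$ by a path with

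$$N^{4c}+\sum_{a=1}^{2c}N^{2(a-1)}\lambda_a(v)<2N^{4c}$$

nodes. Attach the paths of the sons of $v$, by their first nodes, to distinct nodes of the path of $v$. The result is a binary tree $T$ with at most $2N^{5c+1}\le N^{6c}$ nodes.

Let $M$ be the least integer exceeding $2\sum_v\max_{0\le q\le1}|\omega_q(v)|$. On the path of $v$, give the first node weight $-M$, the last node weight $M+\omega_q(v)$, and all other nodes weight zero. For $0\le q\le1$, an ideal that contains only part of some path then weighs less than every ideal consisting of whole paths. The nonempty ideals of the latter kind correspond to the subtrees $S'$ of $S$ containing the root. They have weight $\omega_q(S')$ and cardinality

$$N^{4c}|S'|+\sum_{a=1}^{2c}N^{2(a-1)}\lambda_a(S'). \tag{7}$$

Suppose that $S'$ and $S_x$ give the same value in (7). All entries of $\lambda(S_x)$ are smaller than $N^2$, so this value is smaller than $N^{4c}(|S_x|+1)$. Hence $|S'|\le|S_x|\le N$, and the entries of $\lambda(S')$ are smaller than $N^2$ too. Comparing digits in base $N^2$ yields $\lambda(S')=\lambda(S_x)$. By Lemma 1, the ideal belonging to $S_x$ is thus, for some $q$, the unique optimum among the ideals of its own cardinality.

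There are $N^{c^2}$ vectors $x$ and at most $N^{6c}$ cardinalities. Some $k$ therefore occurs at least $N^{c^2-6c}$ times, and each occurrence gives a different piece of $F$.

Multiplication by $2\varepsilon^{-R(R+1)}$ brings the weights into the form $r-qs$ with integers of $O(R^2\log N)=O(c^5\log c)$ bits. Adding a common constant to all values of $r$ and $s$ makes them nonnegative. Because $k$ is fixed, this changes $F$ only by a linear function.

Finally, given a large $n$, take the largest $c$ with $N^{6c}\le n$. Then $c=\Theta(\sqrt{\log n/\log\log n})$ and $N^{6c}=n^{\Theta(1)}$, so $N^{c^2-6c}=n^{\Omega(c)}$. ∎

## 2. PRICING THE CARDINALITY CONSTRAINT

From now on $n$ is sufficiently large, and

$$d=\lceil\sqrt{\log n}\,\rceil,\qquad K=4^d,\qquad \ell=K^6 .$$

Let $\Gamma\subseteq\{-n,\dots,n\}$. A *relation* on $\Gamma$ is a vector $z\in\mathbb Z^\Gamma$ with $\sum_\delta z(\delta)\delta=0$. We call $f:\Gamma\to\mathbb R$ *admissible* if $f\cdot z\ge0$ for every nonnegative relation $z$ with $\|z\|_1\le\ell$.

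Think of $f(\delta)$ as the cost of changing a cardinality by $\delta$. If the inequality held for relations of every length, duality would give a linear price $\mu\delta\le f(\delta)$. With the bound $\ell$ we need a larger supply of prices, but we can keep them *odd*, that is, $\psi(-\delta)=-\psi(\delta)$.

**Proposition 1.** *There is a family of $n^{O(d)}$ linear spaces of odd functions $\{-n,\dots,n\}\to\mathbb R$, each of dimension at most $5d+1$, with the following property. For every $\Gamma$ and every admissible $f:\Gamma\to\mathbb R$, one of the spaces contains a function $\psi$ with $\psi\le f$ on $\Gamma$.*

We need some terminology. A relation is *short* if it has at most $d+1$ nonzero entries, each of absolute value at most $K$. A set is *free* if it supports no nonzero short relation. (Such dissociated sets are a standard tool; see Tao and Vu 2009.) A free set has at most $d$ elements. Indeed, $d+1$ elements have $(K+1)^{d+1}\ge(K+1)n^2$ combinations with coefficients in $\{0,\dots,K\}$, and these take at most $(d+1)Kn+1$ values.

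For $\Delta\subseteq\Gamma$, let $V(\Delta)\subseteq\mathbb R^\Delta$ be the space orthogonal to all short relations on $\Delta$. If $B$ is a maximal free subset of $\Delta$, then each $\delta\in\Delta\setminus B$ has a short relation $\rho_\delta$ supported on $B\cup\{\delta\}$ with $\rho_\delta(\delta)>0$. A function in $V(\Delta)$ is therefore determined by its values on $B$, and $\dim V(\Delta)\le d$.

We call $\Delta$ *lopsided* if some $u\in V(\Delta)$ has $\max u=1$ and $\min u\ge-K^{-2}$. In the next two lemmas $f$ is admissible.

**Lemma 2.** *Let $\Delta\subseteq\Gamma$ be nonempty and not lopsided. Suppose that $p\in V(\Delta)$, $\tau>0$ and $|f-p|\le3\tau$ on $\Delta$. Then some $p'\in V(\Delta)$ satisfies $f-p'>-\tau$ on $\Delta$.*

**Proof.** Let $W=V(\Delta)^\perp$, which is the span of the short relations, and let $h=f-p$. If there is no such $p'$, linear programming duality gives a probability vector $y\in W$ with $h\cdot y=f\cdot y\le-\tau$.

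Write $\mathbf 1_\beta$ for the unit vector at $\beta\in\Delta$. For each $\beta$ there is a probability vector $y_\beta$ with $y_\beta+K^{-2}\mathbf 1_\beta\in W$. Otherwise separation would give $u\in V(\Delta)$ with $u(\delta)+K^{-2}u(\beta)>0$ for all $\delta\in\Delta$. Then $u(\beta)>0$ and $\min u>-K^{-2}\max u$, so $\Delta$ would be lopsided. Passing to basic solutions, we may assume that $y$ and all $y_\beta$ have at most $d+2$ nonzero entries.

Take a maximal free set $B\subseteq\Delta$. The vectors $\rho_\delta$ are independent, and at most $|B|\le d$ further short relations complete them to a basis of $W$. Let $A$ consist of $B$ and the supports of these further relations, so that $|A|\le3d^2$. Consider

$$z=y+K^{-1}\sum_{\beta\in A}(y_\beta+K^{-2}\mathbf 1_\beta)\in W.$$

This vector is nonnegative, has $O(d^3)$ nonzero entries, and is at least $K^{-3}$ on $A$. Moreover, $\|z\|_1\le2$ and $h\cdot z\le-\tau+18d^2\tau/K\le-\tau/2$.

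Expand $K^5z$ in our basis. For $\delta\notin A$, the only basis vector not vanishing at $\delta$ is $\rho_\delta$, so its coefficient is $K^5z(\delta)/\rho_\delta(\delta)\ge0$. In particular, only $O(d^3)$ coefficients are nonzero. Rounding all coefficients down gives a relation $z'\in W$ with

$$\|z'-K^5z\|_1=O(d^4K)\le K^2 .$$

We have $z'\ge0$ outside $A$ because the coefficients there stay nonnegative. We have $z'\ge0$ on $A$ because $K^5z\ge K^2$ there. Finally, $\|z'\|_1\le2K^5+K^2\le\ell$ and

$$f\cdot z'=h\cdot z'\le-K^5\tau/2+3K^2\tau<0.$$

This contradicts admissibility. ∎

**Lemma 3.** *There are sets $\Gamma=\Gamma_1\supseteq\dots\supseteq\Gamma_m$ with $m\le3d+2$, functions $p_j\in V(\Gamma_j)$, and numbers $\tau_1,\dots,\tau_{m-1}>0$ and $\tau_m=0$ such that*

$$f-p_j\ge-\tau_j\ \text{ on }\Gamma_j\quad(j\le m),\qquad \Gamma_{j+1}=\{\delta\in\Gamma_j:f(\delta)-p_j(\delta)\le3\tau_j\}\quad(j<m).$$

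**Proof.** Suppose that $\Gamma_j$ has been defined. If some $p_j\in V(\Gamma_j)$ satisfies $p_j\le f$, in particular if $\Gamma_j$ is empty, we stop with $m=j$. Otherwise we take one of two steps.

*Step of the first kind.* If $\Gamma_j$ is lopsided, with witness $u_j$, choose $M>0$ with $MK^{-2}\ge\max|f|$. Put $p_j=-Mu_j$ and $\tau_j=2MK^{-2}$. Then $f-p_j\ge-\tau_j$ on $\Gamma_j$, and $|u_j|\le7K^{-2}$ on $\Gamma_{j+1}$.

*Step of the second kind.* If $\Gamma_j$ is not lopsided, let $p_j\in V(\Gamma_j)$ maximize $\min_{\Gamma_j}(f-p_j)$. This linear program has a negative optimum, which we call $-\tau_j$.

There are at most $d$ steps of the first kind. To see this, choose for each such step an element $\delta_j\in\Gamma_j$ with $u_j(\delta_j)=1$. These elements are distinct because $\delta_j\notin\Gamma_{j+1}$. Suppose that they support a nonzero short relation $\rho$, and let $j$ be the first index with $\rho(\delta_j)\ne0$. Then $\rho$ is a short relation on $\Gamma_j$, but $|u_j\cdot\rho|\ge1-7d/K>0$. This is impossible, so the elements form a free set.

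Now let steps $j-1$ and $j$ both be of the second kind. Lemma 2, applied to $\Gamma_j$ and the restriction of $p_{j-1}$, gives $\tau_j<\tau_{j-1}$. Hence $p_j$ is not the restriction of any $p\in V(\Gamma_{j-1})$. For otherwise, with $t>0$ small, we would have

$$f-(1-t)p_{j-1}-tp>-\tau_{j-1}$$

both on $\Gamma_j$ and on $\Gamma_{j-1}\setminus\Gamma_j$, contrary to the choice of $p_{j-1}$.

This can happen for at most $d$ indices $j$. Indeed, take any finite initial part of the process. Working backwards, choose maximal free sets $B_j\subseteq\Gamma_j$ with $B_1\supseteq B_2\supseteq\cdots$. Restriction embeds $V(\Gamma_j)$ in $\mathbb R^{B_j}$ with some codimension $t_j\in\{0,\dots,d\}$. The restriction of $V(\Gamma_{j-1})$ to $B_j$ has codimension at most $t_{j-1}$ and lies in the image of $V(\Gamma_j)$. So $t_j\le t_{j-1}$, with strict inequality whenever $p_j$ is not a restriction.

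The steps of the second kind form at most $d+1$ consecutive runs, and at most $d$ of these steps are not the first of their run. Thus there are at most $3d+1$ steps in all. ∎

**Proof of Proposition 1.** For each free set $B$ we fix a linear map $E_B$ from $\mathbb R^B$ to the odd functions, as follows. Suppose that $\delta>0$ has a representation

$$a\delta=\sum_{\beta\in B}a_\beta\beta$$

with integers $1\le a\le K$ and $|a_\beta|\le K$. Fix one such representation, namely the trivial one if $\delta$ or $-\delta$ lies in $B$, and put $(E_Bt)(\delta)=\sum_\beta a_\beta t(\beta)/a$. If there is none, put $(E_Bt)(\delta)=0$. Oddness determines the remaining values.

Clearly $\|E_Bt\|_\infty\le dK\|t\|_\infty$. Moreover, if $B$ is maximal free in $\Delta$ and $p\in V(\Delta)$, then $E_B(p|_B)$ agrees with $p$ on $\Delta$.

Given $f$, apply Lemma 3. Choose maximal free sets $B_j\subseteq\Gamma_j$ with $B_1\supseteq\dots\supseteq B_m$, and let $B_{m+1}=\emptyset$. Define $\theta_j\in\mathbb R^{B_j}$ by

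$$\theta_j(\beta)=\begin{cases}p_j(\beta)&\text{if }\beta\in B_j\setminus B_{j+1},\\ f(\beta)+b_{j\beta}\,\tau_j/(dK)&\text{if }\beta\in B_{j+1}.\end{cases}$$

Since $|f-p_j|\le3\tau_j$ on $B_{j+1}$, we can choose integers $b_{j\beta}$ with $|b_{j\beta}|\le3dK$ such that $|\theta_j-p_j|\le\tau_j/(dK)$ on $B_j$. The odd function $\tilde p_j=E_{B_j}\theta_j$ then satisfies $|\tilde p_j-p_j|\le\tau_j$ on $\Gamma_j$. Define, pointwise,

$$\psi_m=\tilde p_m,\qquad\psi_j=\operatorname{median}(\tilde p_j-2\tau_j,\ \psi_{j+1},\ \tilde p_j+2\tau_j)\quad(j<m).$$

These functions are odd.

We show by downward induction that $\psi_j\le f$ on $\Gamma_j$. This is clear for $j=m$. For $j<m$, the first argument of the median is at most $p_j-\tau_j\le f$ on all of $\Gamma_j$. The second is at most $f$ on $\Gamma_{j+1}$. The third is at most $p_j+3\tau_j<f$ on $\Gamma_j\setminus\Gamma_{j+1}$. So two of the three arguments are always at most $f$. In particular, $\psi=\psi_1\le f$ on $\Gamma$.

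It remains to count. The discrete data $m$, $(B_j)$ and $(b_{j\beta})$ can be chosen in at most

$$n^{O(d)}(6dK+1)^{d(3d+2)}=n^{O(d)}$$

ways. Once they are fixed, $\psi$ depends on at most $5d+1$ real parameters. These are $\tau_1,\dots,\tau_{m-1}$, the values of $f$ on $B_1$, and the values $p_j(\beta)$ with $\beta\in B_j\setminus B_{j+1}$.

For each $\delta$, the numbers $\tilde p_j(\delta)\pm2\tau_j$ are linear forms in the parameters, and their relative order determines which of them equals $\psi(\delta)$. Altogether these comparisons define $O(nd^2)$ hyperplanes, whose arrangement has $n^{O(d)}$ faces. On each face, $\psi$ depends linearly on the parameters. It therefore ranges within a space of odd functions of dimension at most $5d+1$. ∎

## 3. SERIES-PARALLEL ORDERS

**Theorem 2.** *Let $P$ be a series-parallel order with $n$ elements. For all real weights $r,s$ and all $0\le k\le n$, the function $F$ has at most $n^{O(\sqrt{\log n})}$ pieces.*

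We work with *formulas*. A formula is a binary tree of *gates*, whose root is the *output* and whose leaves are *inputs*. Each input carries a nonnegative integer *size* and weights $r,s$. Every other gate has two sons and is marked $\vee$ or $\wedge$. The *solutions* of a gate are sets of inputs:

- An input has itself as its only solution.
- A solution of a $\vee$-gate is a solution of one of its sons.
- A solution of a $\wedge$-gate is the union of one solution of each son.

We write $|x|$ for the total size of a solution $x$ and $w_q(x)$ for its total weight.

The triples $(|I|,r(I),s(I))$ of the ideals of $P$ are those of the output solutions of a formula with $O(n)$ inputs. Indeed, a single element is taken or omitted, and a disjoint union is a $\wedge$-gate. If $P_1$ lies below $P_2$, an ideal is either an ideal of $P_1$, or all of $P_1$ (a single input) together with an ideal of $P_2$.

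An expression with $m$ operands in $+$ and $\times$ can be rearranged to height $O(\log m)$ by the associative, commutative and distributive laws (Brent, Kuck and Maruyama 1973). These laws hold for unions and Minkowski sums of sets of triples. Replacing $n$ by a fixed power of $n$, we may therefore assume that the formula has height at most $\log n$ and that all solutions have size at most $n$. We define $d$ and $\ell$ from this $n$ as in Section 2.

Call a solution $x$ of a gate *stable at $q$* if

$$w_q(y_1)+\dots+w_q(y_\ell)<\ell\,w_q(x)$$

whenever $y_1,\dots,y_\ell$ are solutions of that gate, not all equal to $x$, with $|y_1|+\dots+|y_\ell|=\ell|x|$. The solution of an input is always stable. We show that there are few stable solutions and that a unique optimum has few stable parts.

**Lemma 4.** *Each gate has at most $n^{O(d)}$ solutions that are stable at some $q$.*

**Proof.** Let $x$ be a solution of the gate $g$ that is stable at $q$. Let $\Gamma$ be the set of differences $|y|-|x|$ over the solutions $y\ne x$ of $g$. Let $f_0(\delta)$ be the least value of $w_q(x)-w_q(y)$ among those $y$ with difference $\delta$.

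Padding with copies of $x$, we see that $f_0\cdot z>0$ for each nonzero nonnegative relation $z$ with $\|z\|_1\le\ell$. There are finitely many such $z$, so $f_0$ minus a small positive constant is admissible. Proposition 1 provides an odd $\psi$ with

$$w_q(x)-w_q(y)>\psi(|y|-|x|)\quad\text{for all solutions } y\ne x \text{ of } g. \tag{8}$$

Any pair $(q,\psi)$ defines a tournament in which every gate has a *winner*. An input has only one candidate. A $\wedge$-gate unites the winners of its sons. A $\vee$-gate whose sons have the winners $y'$ and $y''$ selects $y'$ if

$$w_q(y')-w_q(y'')-\psi(|y''|-|y'|) \tag{9}$$

is nonnegative, and selects $y''$ otherwise.

Say that $x$ *uses* a gate if it contains an input at or below it. Replacing the part of $x$ at a used gate by another solution of that gate gives another solution of $g$. By (8) and the oddness of $\psi$, it follows inductively that the parts of $x$ win at all used gates. In particular, $x$ wins at $g$.

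Now fix one of the spaces of Proposition 1, so that $(q,\psi)$ ranges over $\mathbb R^D$ with $D\le5d+2$. It suffices to show that at most $n^{3D}$ winners occur at $g$. We use the basis argument familiar from generalized linear programming (see Amenta 1994).

Choose one parameter point for each winner. Choose $\eta>0$ so that all negative values of (9) at these points are at most $-\eta$. A *record* of a gate specifies a son at every $\vee$-gate at or below it. Given a record, each expression (9) is an affine function on $\mathbb R^D$. The *cell* of the record is the set where these functions are $\ge0$ or $\le-\eta$, according to the specified sons. Cells are closed and convex, and different records of one gate have disjoint cells. Every winner at $g$ has a record with a nonempty cell.

Consider a list of at most $D$ gates of height at most $h$. Count the ways to choose one record for each so that the cells have a common point, and let $A(h)$ be the maximum of this count over all lists. Then $A(0)=1$.

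**Claim.** $A(h)\le8^DA(h-1)$.

The listed gates have at most $2D$ sons. Take records of the sons whose cells intersect, and let $z$ be the point of the intersection nearest to the origin. Some $D$ or fewer of the cells already have an intersection with nearest point $z$. This is trivial if $z=0$. Otherwise it follows from Helly's theorem, applied to the cells and the open ball of radius $\|z\|$ about the origin.

These cells determine $z$, and $z$ determines the records of all the sons. There are thus at most $2^{2D}A(h-1)$ possibilities for the sons. The choices at the listed gates contribute a factor of at most $2^D$, which proves the claim.

The number of winners at $g$ is therefore at most $8^{D\log n}=n^{3D}$. ∎

The next proof finds disjoint sets with equal sums by the sunflower argument of Erdős and Sárközy (1992), which Jin (2023) has applied to knapsack problems. We use the lemma of Erdős and Rado (1960): among more than $a!(\ell-1)^a$ distinct sets of size $a$, there are $\ell$ whose pairwise intersections all coincide.

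**Lemma 5.** *Let $x$ be the unique solution of the output that maximizes $w_q$ subject to $|x|=k$. Then there are only $O(\ell^3\log^3n)$ used gates at which the part of $x$ is not stable at $q$.*

**Proof.** Let $a=\lceil3\ell\log n\rceil$ and $t=2a^2\ell$. It suffices to show that fewer than $t$ such gates lie at any given distance from the output. Suppose that there are $t$ of them, with parts $x_1,\dots,x_t$. These parts can be replaced independently of one another.

For each $i$, choose solutions $y_{i,u}$ of the $i$th gate, indexed by $u\in\mathbb Z/\ell\mathbb Z$, that witness the instability of $x_i$. Put $\delta_{i,u}=|y_{i,u}|-|x_i|$, so that $\sum_u\delta_{i,u}=0$.

To each $a$-subset $J$ of $\{1,\dots,t\}$ assign the vector $(\sum_{i\in J}\delta_{i,u})_u$. There are at most $(2an+1)^\ell<2^a$ such vectors and at least $(t/a)^a=2^a(a\ell)^a$ subsets. Hence $\ell$ subsets with the same vector form a sunflower. Deleting their common intersection leaves disjoint nonempty sets $J_v$, $v\in\mathbb Z/\ell\mathbb Z$, for which

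$$\sigma_u=\sum_{i\in J_v}\delta_{i,u}$$

does not depend on $v$. Also $\sum_u\sigma_u=0$.

For each $u$, obtain $x^u$ from $x$ by replacing $x_i$ with $y_{i,u+v}$ for all $v$ and all $i\in J_v$. Then $|x^u|=k+\sum_v\sigma_{u+v}=k$, and

$$\sum_u\big(w_q(x^u)-w_q(x)\big)=\sum_v\sum_{i\in J_v}\sum_u\big(w_q(y_{i,u})-w_q(x_i)\big)\ge0.$$

Since $x$ is the unique optimum, $x^u=x$ for every $u$. So for $i\in J_v$ all the $y_{i,u}$ equal $x_i$, contrary to their choice. ∎

**Proof of Theorem 2.** Choose one value of $q$ in the interior of each piece of $F$. No solution is optimal at two of these values. After a small generic perturbation of the $r$-weights of the inputs, each chosen $q$ has a unique optimum of size $k$, and these optima are still distinct. We have to bound their number.

Turn the formula into a two-terminal directed network, in which an input is an arc, $\vee$ is parallel composition and $\wedge$ is series composition. The network has at most $n+1$ nodes. Every gate $g$ corresponds to a subnetwork with terminals $\alpha(g)$ and $\alpha'(g)$. The solutions of $g$ are the paths between the terminals of this subnetwork.

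Form a digraph $G$ whose vertices are the pairs $(\alpha,i)$, where $\alpha$ is a node of the network and $0\le i\le n$. For each gate $g$ and each solution $y$ of $g$ that is stable at some parameter value, insert the arcs

$$(\alpha(g),i)\to(\alpha'(g),i+|y|)\qquad(0\le i\le n-|y|)$$

with weight $w_q(y)$. By Lemma 4, $G$ has $n^{O(d)}$ arcs. Every path from $(\text{source},0)$ to $(\text{sink},k)$ represents a solution of size $k$ with the same weight.

Conversely, cut one of our optima at the topmost used gates where its part is stable. Each such gate is the output or a son of a gate counted in Lemma 5. So the optimum is represented by a path with at most

$$b=O(\ell^3\log^3n)=2^{O(d)}$$

arcs. It therefore contributes a piece to the upper envelope of the weights of the paths from $(\text{source},0)$ to $(\text{sink},k)$ with at most $2^{\lceil\log b\rceil}$ arcs.

We finish with Gusfield's halving argument. Let $N_i$ be the largest number of pieces of such an envelope for paths with at most $2^i$ arcs between two given vertices. Then $N_0\le n^{O(d)}$. A sum or maximum of convex piecewise linear functions has at most as many pieces as its terms have together. Splitting paths at a middle vertex thus gives $N_{i+1}\le2(n+1)^2N_i$. Hence $N_{\lceil\log b\rceil}\le n^{O(d)}$. ∎

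We can now say how far the maximum yield algorithm of Faigle and Kern extends to other objectives. A function is *quasiconvex* if its lower level sets are convex. Examples on the half-plane $s>0$ are $r/s$ and $r^2/s$.

**Corollary 1.** *Consider the problem*

$$\max\ \varphi(r(I),s(I))\quad\text{such that } I \text{ is an ideal and } |I|=k,$$

*where $\varphi$ is given by an evaluation oracle and is quasiconvex on a convex set containing all feasible points. On series-parallel orders, $n^{O(\sqrt{\log n})}$ evaluations and arithmetic operations suffice. Every deterministic algorithm needs $n^{\Omega(\sqrt{\log n/\log\log n})}$ evaluations in the worst case, even for binary trees and convex $\varphi$.*

**Proof.** The maximum is attained at a vertex of the convex hull $Q$ of the feasible points $(r(I),s(I))$. Each vertex corresponds to a piece of $F$ for the weights $(r,s)$ or $(-r,s)$. The method of Eisner and Severance (1976) lists all pieces by solving a constant number of linear problems per piece. Each of these is solved in polynomial time by dynamic programming over the formula. Theorem 2 now gives the upper bound.

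For the lower bound, take the tree of Theorem 1, and let $Q$ have $t$ vertices. Let $\varphi_0$ be the gauge function of $Q$ about an interior point. For each vertex $z$, let $\varphi_z$ be the gauge function, about the same point, of $Q$ with a small corner at $z$ cut off. If the corners are small enough, then $z$ is the only feasible point maximizing $\varphi_z$, and the sets $\{\varphi_z\ne\varphi_0\}$ are pairwise disjoint.

An algorithm that evaluates $\varphi_0$ at no more than $t-2$ points misses two of these sets. It returns the same answer for the two corresponding functions, and so errs on one of them. ∎

## 4. REMARKS AND OPEN PROBLEMS

The exponent $\sqrt{\log n}$ comes from a balance between two costs. Stability under $\ell$ simultaneous changes leaves room for about $\log n/\log\ell$ multipliers, each of which costs a polynomial factor in Lemma 4. Assembling the stable parts takes about $\log\ell$ halvings, each of which costs another polynomial factor. The trees of Section 1 show the same balance, with $2c$ multipliers and $c$ levels of nesting.

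Our bounds still differ by a factor of order $\sqrt{\log\log n}$ in the exponent. The loss in Theorem 1 occurs because $S_x$ has $c^{\Theta(c)}$ nodes rather than $2^{O(c)}$. Is $n^{\Theta(\sqrt{\log n})}$ the true order for rooted trees, or at least for series-parallel orders?

The lower bound in Corollary 1 is unconditional, but it concerns objectives given by an oracle. It does not assert that any particular objective is hard. The yield $r/s$, for example, remains polynomial on the very trees that we construct.

The proof of Theorem 2 uses the order only through a formula of polynomial size for its ideals. It therefore covers every class of orders that admits such formulas. Are there natural classes without such formulas for which the bound $n^{O(\sqrt{\log n})}$ still holds?
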